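# A Short Proof of the Tracking Bound for Optimal Power Flow Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the tracking theorem of Dall'Anese and Simonetto for feedback controllers in distribution networks. The setting has smooth convex costs, affine voltage constraints, bounded feedback errors, and bounded variation of the target. For every stepsize allowed by the original theorem, the iterates approach a ball around the regularized optimizer Q-linearly, with rate and radius no worse than the original ones. The contraction estimate at the center of the proof is classical. The simplification is that the auxiliary results around it are replaced by direct calculations, and Slater's condition is dropped. Two corrections to the printed statement are made and shown to be necessary: the asymptotic equality must be an inequality, and the Lipschitz hypothesis must extend beyond the current operating region. Including the current iterate suffices.

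**Index Terms.** Distribution systems, optimal power flow, primal-dual methods, time-varying optimization, tracking error.

## I. Introduction

This paper concerns the analysis of controllers that use voltage measurements to steer inverter setpoints towards solutions of a changing optimal power flow (OPF) problem. The aim is to derive the guarantee of Dall'Anese and Simonetto [1, Theorem 1] from first principles, with as little machinery as possible.

The proof in [1] rests on two results that are not proved there:

- A lemma asserts strong monotonicity and Lipschitz continuity of the primal-dual map. It is adapted from Koshal, Nedić, and Shanbhag [2, Lemma 3.4], who treat nonlinear constraints.
- A bound on the variation of the optimal multipliers is taken from Simonetto and Leus [3, Prop. 1].

The argument then combines a fixed-point description of the optimizer, nonexpansiveness of projections, and a geometric series. Later work has generalized this approach. Simonetto [4] treats time-varying averaged operators. Bernstein and Dall'Anese [5, Theorem 1] give a very short tracking proof for inexact maps, but take the contraction property as a hypothesis. Feedback in both the primal and dual steps is analyzed in [6].

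The proof below needs neither imported result. Because the voltage constraints are affine, the term coupling setpoints and multipliers is orthogonal to the tracking error, and its length can be read off directly. This replaces the lemma and gives a constant that is no larger. Because the dual regularizer is quadratic, the optimal multipliers have an explicit formula. This gives their variation in one line and makes Slater's condition unnecessary. It then remains to add two first-order optimality conditions.

The gain is in length and prerequisites, and no new convergence principle is claimed. The expansion of the squared error is the classical one for projection methods [7, Theorem 12.1.2], [8], and it also appears in [1]. The separation of a skew-symmetric coupling is standard in primal-dual analysis [9], [10]. The multiplier formula is that of the quadratic penalty method [11], and the final recursion is that of [1], [5].

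Section II fixes the model, and Section III states the theorem. Section IV justifies the two corrections by examples, and Section V concludes. The proof is in the Appendix.

## II. Preliminaries and System Model

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $(x,y)$ is a stacked column vector, and $[x]_+=\max\{0,x\}$ entrywise. Two elementary facts about a differentiable function $\phi$ are used.

- **(F1)** If $x$ minimizes $\phi$ over a convex set $\mathcal X$, then $\nabla\phi(x)^{\mathsf T}(x'-x)\ge0$ for all $x'\in\mathcal X$. The converse holds when $\phi$ is convex.
- **(F2)** If $\phi$ is convex, then $(\nabla\phi(x)-\nabla\phi(x'))^{\mathsf T}(x-x')\ge0$.

### A. System model

The model is that of [1]. The vector $u\in\mathbb R^{2N_{\mathcal G}}$ stacks the real and reactive powers $(P_i,Q_i)$ of $N_{\mathcal G}$ inverters. At time $k$, the operating region $\mathcal Y^k$ is the product of the sets

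$$
\mathcal Y_i^k=\{(P_i,Q_i):\ 0\le P_i\le P_{\mathrm{av},i}^k,\ \ P_i^2+Q_i^2\le S_i^2\}.
$$

The proof uses only that $\mathcal Y^k$ is nonempty, convex, and compact.

The voltage magnitudes at $M$ monitored nodes are modeled as $v^k(u)=A^ku+c^k$. Here $c^k$ absorbs all loads, and $\|A^k\|\le G$ for all $k$. The voltage limits are

$$
g^k(u):=V^{\min}\mathbf 1-v^k(u)\le0,\qquad \bar g^k(u):=v^k(u)-V^{\max}\mathbf 1\le0 .
$$

Write $h^k:=(g^k,\bar g^k)$. Its Jacobian $C^k$ satisfies $C^kx=(-A^kx,A^kx)$, so

$$
\|C^k\|\le\sqrt2\,G. \tag{1}
$$

### B. Problem setup

Let $\bar f^k$ be the total cost at time $k$. Let $\lambda=(\gamma,\mu)\in\mathbb R_+^{2M}$ collect the multipliers of the lower and upper voltage limits. For fixed $\nu,\epsilon>0$, the regularized Lagrangian is

$$
\mathcal L^k(u,\lambda)=\bar f^k(u)+\lambda^{\mathsf T}h^k(u)+\frac\nu2\|u\|^2-\frac\epsilon2\|\lambda\|^2 .
$$

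The target $z^{*,k}=(u^{*,k},\lambda^{*,k})$ is the solution of

$$
\max_{\lambda\in\mathbb R_+^{2M}}\ \min_{u\in\mathcal Y^k}\ \mathcal L^k(u,\lambda). \tag{2}
$$

For a convex, continuously differentiable cost, this solution exists, is unique, and is a saddle point of $\mathcal L^k$ on $\mathcal Z^k:=\mathcal Y^k\times\mathbb R_+^{2M}$. This is treated as known in [1]; for completeness, it is verified in Appendix B.

## III. Analysis of Feedback Controllers

### A. Controllers and assumptions

Given voltage measurements $y^k\in\mathbb R^M$, the controllers of [1] update $z^k=(u^k,\gamma^k,\mu^k)$ by

$$
\begin{aligned}
u^{k+1}&=\operatorname{proj}_{\mathcal Y^k}\{u^k-\alpha\nabla_u\mathcal L^k(u^k,\lambda^k)\},\\
\gamma^{k+1}&=[\gamma^k+\alpha(V^{\min}\mathbf 1-y^k-\epsilon\gamma^k)]_+,\\
\mu^{k+1}&=[\mu^k+\alpha(y^k-V^{\max}\mathbf 1-\epsilon\mu^k)]_+ .
\end{aligned}\tag{3}
$$

Define

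$$
\begin{aligned}
\Phi^k(u,\lambda)&:=\big(\nabla\bar f^k(u)+\nu u+(C^k)^{\mathsf T}\lambda,\ \ \epsilon\lambda-h^k(u)\big),\\
\xi^k&:=\big(0,\ \ v^k(u^k)-y^k,\ \ y^k-v^k(u^k)\big).
\end{aligned}
$$

Thus $\Phi^k=(\nabla_u\mathcal L^k,-\nabla_\lambda\mathcal L^k)$, and the last two blocks of $\xi^k$ are the dual gradient errors of [1]. In this notation, (3) reads

$$
z^{k+1}=\operatorname{proj}_{\mathcal Z^k}\{z^k-\alpha\Phi^k(z^k)+\alpha\xi^k\}. \tag{4}
$$

The assumptions below are imposed for all $k\ge0$ and are numbered as in [1]. Assumption 2 of [1], Slater's condition, is not needed.

*Assumption 1.* The cost $\bar f^k$ is convex and continuously differentiable on $\mathbb R^{2N_{\mathcal G}}$. Its gradient is $L$-Lipschitz on $\mathcal Y^k\cup\{u^k\}$.

*Assumption 3.* $\|u^{*,k+1}-u^{*,k}\|\le\sigma_u$.

*Assumption 4.* At every monitored node $n$,

$$
|g_n^{k+1}(u^{*,k+1})-g_n^k(u^{*,k})|\le\sigma_d,\qquad
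|\bar g_n^{k+1}(u^{*,k+1})-\bar g_n^k(u^{*,k})|\le\sigma_{\bar d}.
$$

*Assumption 5.* $\|y^k-v^k(u^k)\|\le e$. Consequently, $\|\xi^k\|\le\sqrt2\,e$.

### B. Tracking of the OPF targets

Set $\eta:=\min\{\nu,\epsilon\}$, and let $\Lambda$ be any constant with

$$
\Lambda\ \ge\ \max\{L+\nu,\epsilon\}+\sqrt2\,G. \tag{5}
$$

The constant used in [1],

$$
L_{\nu,\epsilon}=\sqrt{(L+\nu+2G)^2+2(G+\epsilon)^2},
$$

satisfies (5), since it is at least $L+\nu+2G$ and at least $\sqrt2(\epsilon+G)$.

**Theorem 1.** *Let Assumptions 1, 3, 4, and 5 hold, and let $\{z^k\}$ be generated by (3).*

*(i) There is a finite $\sigma_z$ with $\|z^{*,k+1}-z^{*,k}\|\le\sigma_z$ for all $k$. One valid choice is*

$$
\sigma_z=\sqrt{\sigma_u^2+M(\sigma_d^2+\sigma_{\bar d}^2)/\epsilon^2}.
$$

*(ii) Take any such $\sigma_z$, any $\Lambda$ satisfying (5), and $0<\alpha<2\eta/\Lambda^2$. Put*

$$
\rho:=\sqrt{1-2\eta\alpha+\alpha^2\Lambda^2}\in[0,1),\qquad R:=\frac{\sqrt2\,\alpha e+\sigma_z}{1-\rho}.
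$$

*Then, for all $k\ge0$,*

$$
\big[\|z^{k+1}-z^{*,k+1}\|-R\big]_+\le\rho\,\big[\|z^k-z^{*,k}\|-R\big]_+ . \tag{6}
$$

*Thus the distance from $z^k$ to the ball of radius $R$ around $z^{*,k}$ tends to zero Q-linearly, and*

$$
\limsup_{k\to\infty}\|z^k-z^{*,k}\|\le\frac{\sqrt2\,\alpha e+\sigma_z}{1-\rho}. \tag{7}
$$

The proof is given in Appendix A. Choosing $\Lambda=L_{\nu,\epsilon}$ gives the stepsize range, rate, and error bound of [1, Theorem 1].

*Remark 1.* The statement corrects the printed one in two places. First, [1] writes (7) with an equality sign, although its argument establishes the upper bound. Second, [1] assumes the Lipschitz bound on $\mathcal Y^k$ only, but its proof applies the bound at $u^k$. That point was projected onto $\mathcal Y^{k-1}$ and may lie outside $\mathcal Y^k$. Section IV shows that the printed statement is false on both counts.

*Remark 2.* The Lipschitz condition in Assumption 1 is the printed one whenever $u^k\in\mathcal Y^k$. It also holds if $u^0\in\mathcal Y^0$ and $\nabla\bar f^k$ is $L$-Lipschitz on $\mathcal Y^{k-1}\cup\mathcal Y^k$, with $\mathcal Y^{-1}:=\mathcal Y^0$. Globally $L$-Lipschitz gradients are covered for any initial point. This includes the quadratic costs simulated in [1] and is the convention adopted in [6].

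*Remark 3.* Equality in (5) enlarges the stepsize range of [1], by a factor tending to $3$ as $G\to\infty$ with $L,\nu,\epsilon$ fixed. The rate is not claimed to be optimal. Finer estimates for static, unconstrained problems are obtained in [12] by semidefinite programming methods.

## IV. Examples

Both examples have one inverter with $S_1=2$ and one monitored node, with

$$
v^k(P,Q)=1+0.01(P+Q),\qquad V^{\min}=0.95,\qquad V^{\max}=1.05 .
$$

The voltage limits hold strictly on the whole disk $P^2+Q^2\le4$. Hence Slater's condition holds and $\lambda^{*,k}=0$. Fix $\nu,\epsilon>0$, $L=0$, $G=0.02$, $\Lambda=L_{\nu,\epsilon}$, and any admissible $\alpha$. These choices determine $\rho<1$.

*Equality can fail in (7).* Let the cost be zero and $P_{\mathrm{av}}^k=1$ for all $k$. Let the measurement be wrong at $k=0$ and exact afterwards. Every valid $e$ is then positive, and so is the right side of (7). However, Theorem 1 applied from $k=1$, with $e=\sigma_z=0$, shows that the left side is zero.

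*A Lipschitz bound on $\mathcal Y^k$ alone is insufficient.* Choose $0<\delta<1-\rho$. Let $P_{\mathrm{av}}^k=1+\delta$ for even $k$ and $P_{\mathrm{av}}^k=1$ for odd $k$. With $\kappa:=2\nu+2/\alpha$, set

$$
\bar f^k(P,Q)=-\kappa P+\frac\kappa\delta\,[P-P_{\mathrm{av}}^k]_+^2 .
$$

This cost is convex and continuously differentiable, and its gradient is constant on $\mathcal Y^k$. Since $\kappa>2\nu$, the target is $u^{*,k}=(P_{\mathrm{av}}^k,0)$. With exact measurements, all five assumptions as printed in [1] hold, and one may take $e=0$ and $\sigma_z=\delta$.

Start from $z^0=0$. The reactive power and the multipliers remain zero. If $P^k=0$ at an even time, the unprojected update is $\alpha\kappa>2$, so $P^{k+1}=1+\delta$. At time $k+1$, the derivative of the Lagrangian with respect to $P$ is $\kappa+\nu(1+\delta)>2/\alpha$, so $P^{k+2}=0$. The tracking error therefore equals $1+\delta$ at every even time, whereas the right side of (7) is $\delta/(1-\rho)<1$.

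## V. Concluding Remarks

The tracking guarantee of [1], with the two corrections above, was derived from first-order optimality conditions and one expansion of a square. The affine constraints and the quadratic dual regularizer make the auxiliary results of the original analysis unnecessary. The same calculation gives an explicit bound on the motion of the target and a larger range of stepsizes.

## Appendix

### A. Proof of Theorem 1

(i) The vector $\lambda^{*,k}$ maximizes $\lambda^{\mathsf T}h^k(u^{*,k})-\frac\epsilon2\|\lambda\|^2$ over $\lambda\ge0$. Maximizing entry by entry gives

$$
\lambda^{*,k}=[h^k(u^{*,k})]_+/\epsilon .
$$

Since $|[x]_+-[x']_+|\le|x-x'|$, Assumptions 3 and 4 yield the stated $\sigma_z$.

(ii) Fix $k$. Write $d=(a,b):=z^k-z^{*,k}$, with primal part $a$ and dual part $b$, and let $p:=z^{k+1}-z^{*,k}$. Then $\Phi^k(z^k)-\Phi^k(z^{*,k})=s+t$, where

$$
s:=\big(\nabla\bar f^k(u^k)-\nabla\bar f^k(u^{*,k})+\nu a,\ \ \epsilon b\big),\qquad
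t:=\big((C^k)^{\mathsf T}b,\ -C^ka\big).
$$

By (F2) and Assumption 1, $d^{\mathsf T}s\ge\eta\|d\|^2$ and $\|s\|\le\max\{L+\nu,\epsilon\}\|d\|$. Also $d^{\mathsf T}t=0$, and $\|t\|\le\sqrt2\,G\|d\|$ by (1). Therefore, by (5),

$$
\|d-\alpha(s+t)\|^2=\|d\|^2-2\alpha\,d^{\mathsf T}s+\alpha^2\|s+t\|^2\le\rho^2\|d\|^2. \tag{8}
$$

Both $z^{k+1}$ and $z^{*,k}$ lie in $\mathcal Z^k$. Applying (F1) to the projection (4), and to the two blocks of the saddle point, gives respectively

$$
\big(d-p-\alpha\Phi^k(z^k)+\alpha\xi^k\big)^{\mathsf T}p\ge0,\qquad \alpha\,\Phi^k(z^{*,k})^{\mathsf T}p\ge0 .
$$

Add these inequalities, then use Cauchy–Schwarz, (8), and Assumption 5:

$$
\|p\|^2\le\big(d-\alpha(s+t)+\alpha\xi^k\big)^{\mathsf T}p\le\big(\rho\|d\|+\sqrt2\,\alpha e\big)\|p\| .
$$

Hence

$$
\|z^{k+1}-z^{*,k+1}\|\le\|p\|+\sigma_z\le\rho\|d\|+(1-\rho)R .
$$

Subtracting $R$ and taking positive parts gives (6). Since $\rho<1$, (7) follows. $\square$

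### B. Existence and uniqueness of the target

Drop the index $k$. For fixed $u$, the unique maximizer of $\mathcal L(u,\cdot)$ on $\mathbb R_+^{2M}$ is $\lambda(u)=[h(u)]_+/\epsilon$. The maximum is

$$
\psi(u)=\bar f(u)+\frac\nu2\|u\|^2+\frac1{2\epsilon}\|[h(u)]_+\|^2 ,
$$

and direct differentiation gives $\nabla\psi(u)=\nabla_u\mathcal L(u,\lambda(u))$.

Let $u^*$ minimize $\psi$ on the compact set $\mathcal Y$, and put $\lambda^*=\lambda(u^*)$. By (F1) and its converse, $u^*$ also minimizes $\mathcal L(\cdot,\lambda^*)$ on $\mathcal Y$. It is the only minimizer, by strict convexity. Thus $(u^*,\lambda^*)$ is a saddle point. For any other $\lambda\ge0$,

$$
\min_{u\in\mathcal Y}\mathcal L(u,\lambda)\le\mathcal L(u^*,\lambda)<\mathcal L(u^*,\lambda^*)=\min_{u\in\mathcal Y}\mathcal L(u,\lambda^*),
$$

so $(u^*,\lambda^*)$ is the unique solution of (2). $\square$
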